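# Folding Uncertainty into Few Models in Unconstrained Direct Data-Driven Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Final Control Error (FCE) of Chiuso, Fabris, Breschi and Formentin averages the predictive control cost over the posterior distribution of ARX models. Its minimizer is usually contrasted with Model Predictive Control (MPC), which trusts a single model. We ask how many models are needed to reproduce the FCE controller exactly, with the same horizon and weights and no regularizer. We treat unconstrained quadratic tracking with constant positive definite stage weights, $m$ inputs, $p$ outputs and horizon $T$. With zero input reference, the receding-horizon law needs exactly $\lceil m/p\rceil$ models for almost every Gaussian posterior. For $m\le p$ it is then ordinary MPC for one ARX model, of higher order and possibly unstable, however large the uncertainty. If the input reference is free and $s<T$ moves are applied, the number is exactly $1+\lceil ms/p\rceil$ for every posterior with a density. The first result rests on a hidden convexity: the output-reference gains of MPC, taken over all plants, form a convex set that also contains every FCE gain.

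## 1 Introduction

Data-driven predictive control (DDPC) computes control actions from recorded trajectories, and relies on regularization to cope with noise [3,5,7]. Chiuso et al. [4] derived the regularizer from first principles. They minimize the conditional mean of the control cost given the data, which they call the *Final Control Error* (FCE). Their separation principle says that the design needs both a model and its uncertainty. Grimaldi et al. [8] extended it to general posteriors, and He et al. [10] compare Bayesian and certainty-equivalent designs as decision rules.

This leaves open whether the resulting *controller* is of a new kind. Could ordinary MPC, supplied with a well-chosen model, take exactly the same decisions? If not, how many models must be averaged?

For a scalar static gain with mean $b$ and variance $v$, the answer is immediate: $b/(1+b^2+v)$ equals $\tilde b/(1+\tilde b^2)$ for some $\tilde b$. Over a longer horizon, one causal time-invariant model must account for every reference and every initial condition at once.

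Earlier equivalences do not settle this question. Regularized DeePC can be rewritten with a multi-step predictor [7,14,16], but that predictor need not be causal or time-invariant, and a regularizer generally remains. Cautious filtering absorbs model errors into an averaged spectral factor [19]. Inverse optimal control and controller matching keep the plant and change the cost or the observer [6,9,13]. Closest in spirit are Anand et al. [2], who give value-function conditions for a deterministic, possibly nonlinear model to yield an optimal policy, and Homem-de-Mello et al. [11], who show that one scenario suffices for certain two-stage programs with fixed recourse. Liu and Jansson [15] ask when all data-compatible models agree on the first action at a given history and reference. To our knowledge, neither the existence of a linear time-invariant substitute for the posterior nor the minimal number of models has been established.

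For unconstrained quadratic tracking with constant stage weights, our contributions are the following.

- We characterize the output-reference gains that MPC can have. They form a **convex set**, which is also the set of FCE gains over all posteriors (Section 3).
- With zero input reference, the FCE law needs **exactly $\lceil m/p\rceil$ models** for almost every Gaussian posterior. For $m\le p$ we construct the single model for any posterior satisfying one rank condition (Section 4).
- With a free input reference, the first $s<T$ moves need **exactly $1+\lceil ms/p\rceil$ models** for every posterior with a density. Neither count grows with the horizon or the ARX order (Section 5).
- For generic square ARX plants, every linear tracking law of the same memory that is close to the true MPC law is itself an MPC law, for a model with direct feedthrough (Section 6).

Section 2 states the problem. Section 7 gives two examples, and Section 8 concludes.

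**Notation.** For a block column $x=\mathrm{col}(x_0,\dots,x_{n-1})$ we set
$$x(\zeta)=\sum_j x_j\zeta^j,\qquad x^\sharp(\zeta)=\sum_j x_j^\top\zeta^{n-1-j}.$$
The block down-shift is $Z$, with block size given by the context. The matrix $\mathcal T(x)=[x,Zx,\dots,Z^{n-1}x]$ is block lower triangular Toeplitz, and we call such matrices simply *Toeplitz*. They commute with $Z$. The first $ms$ columns of $I_{mn}$ form $E_s$. For a power series $f$, $[f]_T$ keeps the terms of degree less than $T$. The symbols $*$ and $\dagger$ denote conjugate transpose and pseudo-inverse. *Generic* means outside the zero set of a nonzero polynomial.

## 2 From the Final Control Error to finite ensembles

Let $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^p$ and $z(t)=\mathrm{col}(y(t),u(t))$. A *model* is a relation
$$y(t)=\phi_0u(t)+\sum_{l\ge1}\phi_l\,z(t-l)+e(t),\qquad \phi_l=[\phi_l^y\ \ \phi_l^u],\qquad \sum_l\|\phi_l\|<\infty, \tag{1}$$
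where $e$ is the innovation. It has order at most $\rho$ if $\phi_l=0$ for $l>\rho$. We attach to it the formal series
$$A=I-\sum_{l\ge1}\phi^y_l\zeta^l,\quad B=\phi_0+\sum_{l\ge1}\phi^u_l\zeta^l,\quad \phi=\sum_{l\ge1}\phi_l\zeta^l,\quad h=A^{-1},\quad g=hB.$$

Fix a horizon $T\ge2$ and a delay $d\in\{0,1\}$, and put $n=T-d$. The case $d=1$ means that all models have $\phi_0=0$, as in [4]. The case $d=0$ allows feedthrough and is needed in Section 6.

**Assumption 1.** There are no input or output constraints, and the output and input weights are $I_T\otimes Q$ and $I_T\otimes R$ with $Q,R\succ0$.

After rescaling the signals, we take $Q=I$ and $R=I$. When $d=1$, the first predicted output does not depend on the plan, and the last planned input equals its reference. Dropping both, the cost of a model is
$$L_t(u_f)=\|y_r-Oz_t^--Gu_f\|^2+\|u_r-u_f\|^2. \tag{2}$$
Here $u_f$ and $u_r$ cover the times $t,\dots,t+n-1$, and $y_r$ covers $t+d,\dots,t+T-1$. The term $Oz_t^-$ is the free response of (1) to the past $z_t^-$, and $G=\mathcal T(\mathrm{col}(g_d,\dots,g_{T-1}))$.

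**Assumption 2.** The posterior distribution of the model given the data is carried by models of order at most $\rho$, where $\rho\ge1$. Under it, $G$ and $O$ have finite second moments.

We write $\mathbb E$ for the posterior mean and $\bar G=\mathbb EG$. The FCE is $\mathbb E L_t(u_f)$ [4, Definition 1]. We use this exact quantity, and return to the closed form of [4] in Section 6. For $1\le s\le n$, the first $s$ moves of its minimizer are
$$V^\top u_r+K^\top y_r-\sum_{l\ge1}F_l\,z(t-l), \tag{3}$$
where
$$H=I+\mathbb E[G^\top G],\quad V=H^{-1}E_s,\quad K=\bar GV,\quad [F_1\ F_2\ \cdots]=V^\top\mathbb E[G^\top O]. \tag{4}$$
We set $F(\zeta)=\sum_lF_l\zeta^l=[F^y\ \ F^u]$. For $s=1$ we write $w$ and $k$ for $V$ and $K$. We call $k$ the *preview gain* and $(k,F)$ the *tracking law*. This is the receding-horizon controller for $u_r=0$, the choice made in the experiments of [4].

**Definition 1.** An *ensemble of size $\nu$* is a probability distribution $\pi_1,\dots,\pi_\nu$ on $\nu$ models of arbitrary order. Its gains are given by (4), with the ensemble average in place of $\mathbb E$.

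An ensemble of size one is ordinary MPC.

**Problem 1.** Given the posterior, find the smallest ensemble with (a) the same tracking law $(k,F)$, or (b) the same gains $(V,K,F)$ for a given $s$.

Equal gains produce equal closed-loop trajectories on any plant. The ensemble may depend on the data, the weights and the horizon, but not on the references or the initial condition.

We shall use the displacement structure [12] of $H$. Let $\gamma=[g_{T-1}\ \cdots\ g_d]$ be the last block row of $G$. From the bottom up, the block rows of $G$ are $\gamma,\gamma Z,\gamma Z^2,\dots$. Therefore
$$H=I+\mathcal S(\bar\gamma^\top\bar\gamma+C),\qquad \bar\gamma=\mathbb E\gamma,\qquad C=\mathbb E[(\gamma-\bar\gamma)^\top(\gamma-\bar\gamma)], \tag{5}$$
where $\mathcal S(Y)=\sum_{j\ge0}(Z^j)^\top YZ^j$ is the inverse of the map $X\mapsto X-Z^\top XZ$.

**Lemma 1.** *If the posterior has a density on the coefficients of the models of order at most $\rho$, then $C\succ0$.*

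**Proof.** If $Cv=0$, then $\gamma v$ is almost surely constant. Being a polynomial in the coefficients, it is constant everywhere. For $A=(1-a\zeta)I$ and $B=J\zeta^d$ it equals $J\sum_ja^{n-1-j}v_j$. This is constant in $(a,J)$ only if $v=0$. $\square$

## 3 A hidden convexity in predictive control

The two reference gains obey an energy balance, in which uncertainty appears as a loss.

**Proposition 1.** *For every posterior, $w_0=w_0^\top\succ0$ and, for $|\zeta|=1$,*
$$k(\zeta)^*k(\zeta)+w(\zeta)^*w(\zeta)+U(\zeta)^*CU(\zeta)=w_0,\qquad U(\zeta)=(I-\zeta^{-1}Z)^{-1}w. \tag{6}$$

**Proof.** The block $w_0$ is a diagonal block of $H^{-1}$, hence symmetric and positive definite. Multiplying $Hw=E_1$ by $(Z^jw)^\top$ and using $GZ=ZG$ gives
$$(Z^jw)^\top w+\mathbb E[(Z^jGw)^\top Gw]=\delta_{j0}\,w_0,\qquad j\ge0. \tag{7}$$
For any block column $x$, the matrix $(Z^jx)^\top x$ is the $j$-th Fourier coefficient of $x(\zeta)^*x(\zeta)$, and the negative coefficients are the transposes. Hence $w^*w+\mathbb E[(Gw)^*(Gw)]=w_0$ on the circle. Now substitute $(Gw)(\zeta)=\zeta^{n-1}\gamma U(\zeta)$ and $\mathbb E[\gamma^\top\gamma]=\bar\gamma^\top\bar\gamma+C$. $\square$

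For a single model $C=0$, and $(k,w)$ is a *lossless* pair. This special case is a relative of Kalman's return difference identity [13]. Scalar pairs of this kind, and their link with systems of the form $I+G^\top G$, also occur in the nonlinear Fourier transform [1,17]. The main point here is that the loss can always be removed by changing $w$ alone.

**Theorem 1 (Preview gains).** *Under Assumption 1, the following are equivalent for a column $k$ of $n$ real $p\times m$ blocks.*

1. *$k$ is the preview gain of MPC for some model.*
2. *$k$ is the preview gain of the FCE for some posterior satisfying Assumption 2 with some $\rho$.*
3. *There is a column $w$ of $n$ real $m\times m$ blocks with $w_0=w_0^\top\succ0$ and*
$$k(\zeta)^*k(\zeta)+w(\zeta)^*w(\zeta)\preceq w_0\qquad\text{for all }|\zeta|=1. \tag{8}$$

*The set $\mathcal K$ of these gains is convex.*

We use the matrix Fejér–Riesz theorem [18]. Let $\Phi=\sum_{|j|<n}\Phi_j\zeta^j$ have real coefficients, be positive semidefinite on the circle, and satisfy $\det\Phi\not\equiv0$. Then $\Phi=o^*o$ on the circle, for a real square polynomial matrix $o$ of degree less than $n$ that is invertible in the open unit disk. By the polar decomposition, $o_0$ can be taken symmetric and positive definite.

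**Proof.** Truncating a model at order $T-1$ does not change $G$, so 1 implies 2. Proposition 1 shows that 2 implies 3. Condition 3 is jointly convex in $(k,w)$. It remains to show that 3 implies 1.

Let $c\succ0$ be the first block of one solution of (8). Consider all solutions with $w_0=w_0^\top\succeq c$. Averaging (8) over the circle gives $\sum_jw_j^\top w_j\preceq w_0$. In particular $w_0^2\preceq w_0$, so $w_0\preceq I$ and this set of solutions is compact. Let $w$ maximize $\operatorname{Tr}w_0$ on it.

Since $w_0-k^*k\succeq w^*w$ and $\det w\not\equiv0$, we can factor $w_0-k^*k=o^*o$ as above. The rational matrix $wo^{-1}$ is analytic in the open disk. It is contractive at all but finitely many points of the circle, so it has no poles there. The maximum principle gives $\|w_0o_0^{-1}\|\le1$, that is, $w_0^2\preceq o_0^2$. The square root is operator monotone, so $w_0\preceq o_0$ and
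$$k^*k+o^*o=w_0\preceq o_0.$$
Thus $o$ belongs to the same compact set. Maximality forces $o_0=w_0$, and we obtain the lossless identity
$$k^*k+o^*o=o_0. \tag{9}$$

Define the Toeplitz matrix $\tilde G=\mathcal T(k)\mathcal T(o)^{-1}$, so that $\tilde Go=k$. As in (7), the Fourier coefficients of (9) say that
$$(Z^jo)^\top\big[(I+\tilde G^\top\tilde G)o-E_1\big]=0,\qquad j=0,\dots,n-1.$$
Since $\mathcal T(o)$ is invertible, $o=(I+\tilde G^\top\tilde G)^{-1}E_1$. Hence any model with matrix $\tilde G$, for instance one with a finite impulse response, has preview gain $k$. $\square$

**Remark 1 (Computation).** The proof obtains $\tilde G$ from one convex program and one spectral factorization. Both are performed offline.

## 4 A certainty equivalence principle for the FCE

The feedback gain $F$ must be matched as well. For an ensemble with gain $V$, whose $i$-th model has $G_i$, $h^{(i)}$ and $\phi^{(i)}$, define
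$$P_i=[(G_iV)^\sharp h^{(i)}]_T,\qquad \mathbf P=[\pi_1P_1\ \cdots\ \pi_\nu P_\nu],\qquad \boldsymbol\phi=\mathrm{col}(\phi^{(1)},\dots,\phi^{(\nu)}).$$
The polynomial matrix $\mathbf P$ has size $ms\times\nu p$.

**Lemma 2 (Feedback assignment).**

*(a) The gain $F_l$ of the ensemble is the coefficient of $\zeta^{T-1+l}$ in $\mathbf P\boldsymbol\phi$.*

*(b) The weights $\pi_i$, the Toeplitz matrices $G_i$ and the polynomials $[h^{(i)}]_T$ with constant term $I$ can be prescribed freely. They determine $V$, $K$ and $\mathbf P$. If $\mathbf P(\zeta)$ has full row rank for all $\zeta\in\mathbb C$, they can be completed to models of finite order that give any prescribed polynomial $F$ with $F(0)=0$.*

*(c) If $F_l=0$ for all $l>\rho$, then $\operatorname{rank}F_\rho\le\nu p$.*

**Proof.** See the Appendix. $\square$

We can now solve Problem 1(a).

**Theorem 2 (Tracking law).** *Let Assumptions 1 and 2 hold, and let $(k,F)$ be the tracking law of the FCE. Suppose that the $m\times p$ matrix $M=k_{n-1}^\top$ has full rank.*

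*(i) If $m\le p$, then $(k,F)$ is the MPC tracking law of a single model of order at most $\rho+T-1$, namely*
$$A=A_0-\zeta^{T-1}M^\dagger F^y,\qquad B=[A_0\tilde g]_T+\zeta^{T-1}M^\dagger F^u. \tag{10}$$
*Here $A_0=I+M^\dagger(k^\sharp-M)$, and $\tilde g=\sum_{j=d}^{T-1}\tilde g_j\zeta^j$ is read from any Toeplitz matrix $\tilde G$ with preview gain $k$.*

*(ii) If $m>p$ and $C\succ0$, an ensemble of $\lceil m/p\rceil$ models of finite order has tracking law $(k,F)$.*

*(iii) If $\operatorname{rank}F_\rho=m$, no ensemble of fewer than $\lceil m/p\rceil$ models has this law, even if infinite orders are allowed.*

**Proof.** (i) The matrix $\tilde G$ exists by Theorem 1. Since $F(0)=0$, the model (10) satisfies $h\equiv A_0^{-1}$ and $g\equiv\tilde g$ modulo $\zeta^T$. Its preview gain is therefore $k$. From $MM^\dagger=I$ we get $MA_0=k^\sharp$, so
$$\mathbf P=[k^\sharp A_0^{-1}]_T=M.$$
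By Lemma 2(a), the feedback gains are $M\phi_{T-1+l}=MM^\dagger F_l=F_l$.

(ii) Let $\nu=\lceil m/p\rceil$. Now $M^\dagger M=I$, and the same formula for $A_0$ gives $A_0=M^\dagger k^\sharp$. The kernel of $M^\dagger$ has dimension $m-p\le(\nu-1)p$. We can thus choose $m\times p$ matrices $N_1,\dots,N_\nu$ that sum to zero and whose columns together span this kernel. Define $k^{(i)}$ by
$$k^{(i)\sharp}=k^\sharp+\varepsilon N_iA_0.$$
These gains average to $k$. In (6), $U(\zeta)$ has full column rank, so $U^*CU$ is uniformly positive definite on the circle. For small $\varepsilon>0$ it follows that
$$\frac1\nu\sum_ik^{(i)*}k^{(i)}+w^*w\preceq w_0.$$

Apply Theorem 1, with $\nu p$ outputs, to the gain whose $j$-th block is $\nu^{-1/2}\mathrm{col}(k^{(1)}_j,\dots,k^{(\nu)}_j)$. Splitting the resulting Toeplitz matrix into its $\nu$ groups of outputs gives Toeplitz matrices $\nu^{-1/2}G_i$ with
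$$G_i\tilde w=k^{(i)},\qquad \tilde w=\Big(I+\frac1\nu\sum_iG_i^\top G_i\Big)^{-1}E_1.$$
The uniform ensemble on the $G_i$ therefore has preview gain $k$.

Give every model $[h^{(i)}]_T=[A_0^{-1}]_T$. Then $P_i=P+\varepsilon N_i$, where $P=[k^\sharp A_0^{-1}]_T$ satisfies $M^\dagger P=I$. Suppose a row vector $v$ annihilates every $P_i(\zeta)$ at some $\zeta\in\mathbb C$. Summing over $i$ gives $vP(\zeta)=0$, and then $vN_i=0$ for all $i$. Hence $v=v'M^\dagger$ for some $v'$, and $v'=vP(\zeta)=0$. So $\mathbf P$ has full row rank everywhere, and Lemma 2(b) assigns $F$.

(iii) This follows from Lemma 2(c). $\square$

The non-informative prior of [4] gives a Gaussian posterior with a Kronecker covariance. The next result shows that our rank conditions are generic within that family.

**Proposition 2.** *Fix $\Sigma_e\succ0$ of size $p\times p$. Let the vectorized coefficient matrix of the order-$\rho$ model have posterior $\mathcal N(\bar\theta,\Gamma\otimes\Sigma_e)$ with $\Gamma\succ0$. For generic $(\bar\theta,\Gamma)$, the matrix $M$ has full rank and $\operatorname{rank}F_\rho=m$. The answer to Problem 1(a) is then exactly $\lceil m/p\rceil$.*

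**Proof.** See the Appendix. $\square$

**Remark 2 (Direct or indirect).** In the setting of Theorem 2(i), the separation principle of [4] takes a stronger form. The first step turns the data into one model, and the second is plain MPC. Uncertainty is still essential, but it is used entirely in the first step, which depends on the weights and the horizon. For $m>p$ and a generic Gaussian posterior, no choice of a single model (1) achieves this.

**Remark 3 (Nature of the model).** The model (10) is built for control. It need not lie in the support of the posterior, and it may be unstable (see Section 7). Some condition on $k$ is also unavoidable: MPC with $k=0$ has $F=0$, whereas the FCE can have $k=0$ and $F\ne0$.

## 5 The case of a free input reference

When $u_r$ is free, $w$ must be matched too. By (6), a single model then fails whenever $C\succ0$. We give the exact count for any number $s$ of applied moves.

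**Theorem 3 (Several moves).** *Let Assumptions 1 and 2 hold, let $1\le s\le n$, and suppose $C\succ0$, as is the case for every posterior with a density. The smallest ensemble with the same gains $(V,K,F)$ as the FCE has size*
$$\nu=1+\lceil ms/p\rceil.$$
*It can be chosen with models of finite order.*

The second step of the proof adapts the classical idea that extremal solutions of a dissipation inequality have minimal rank [20].

**Proof.** For a symmetric matrix $X$ put $C_X=C-X+Z^\top XZ$. By (5), an ensemble with mean $\bar\gamma$ has matrix $H-X$ exactly when its covariance is $C_X$.

*Step 1: lower bound.* Mark with primes an ensemble of size $\nu$ with the same $V$ and $K$. The first block column of $K$ gives $\bar G'w=\bar Gw$, hence $\bar G'\mathcal T(w)=\bar G\mathcal T(w)$ and $\bar G'=\bar G$. The matrix $X=H-H'$ thus satisfies $XV=0$ and $C'=C_X$.

Let $Y=(I-Z)^{-1}V$. Since $Y=ZY+V$, we have $Y^\top XY=(ZY)^\top X(ZY)$, and so
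$$Y^\top C'Y=Y^\top CY\succ0.$$
Hence $\operatorname{rank}C'\ge ms$. On the other hand, the $\nu$ matrices $\gamma_i-\bar\gamma$ have $p$ rows each and weighted sum zero, so $\operatorname{rank}C'\le(\nu-1)p$.

*Step 2: reducing the covariance.* Consider the set
$$\mathcal X=\{X\succeq0:\ XV=0,\ C_X\succeq0\}.$$
It contains $0$. It is compact because $\mathcal S(C)-X=\mathcal S(C_X)\succeq0$ on it. Let $X$ maximize the trace over $\mathcal X$.

Suppose a vector $f\ne0$ were orthogonal to both $\operatorname{range}V$ and $\ker C_X$. Then $f\in\operatorname{range}C_X$, so $C_X-\varepsilon ff^\top\succeq0$ for small $\varepsilon>0$. This gives $X+\varepsilon ff^\top\in\mathcal X$, contradicting maximality. The two subspaces therefore span $\mathbb R^{mn}$, and $\operatorname{rank}C_X\le ms$. Moreover,
$$V^\top C_XV=V^\top CV+(ZV)^\top X(ZV)\succ0.$$
With $q=\lceil ms/p\rceil$, we can thus write $C_X=D^\top D$, where $D$ has $qp$ rows and $DV$ has full column rank.

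*Step 3: choosing the models.* Fix a nonzero $a\in\mathbb R^p$. Since $V^\top D^\top$ is onto, there is $b\in\mathbb R^{qp}$ with
$$V^\top\bar\gamma^\top a+V^\top D^\top b=0. \tag{11}$$
Take an orthogonal matrix of size $q+1$ whose rows $(\alpha_i,\beta_i^\top)$ all satisfy
$$\alpha_i\neq0,\qquad \alpha_ia+(\beta_i^\top\otimes I_p)b\ne0.$$
A Haar-distributed orthogonal matrix does so almost surely, because each row is uniform on the sphere. Set
$$\pi_i=\alpha_i^2,\qquad \xi_i=\beta_i/\alpha_i,\qquad \gamma_i=\bar\gamma+(\xi_i^\top\otimes I_p)D.$$
Orthogonality gives $\sum\pi_i=1$, $\sum\pi_i\xi_i=0$ and $\sum\pi_i\xi_i\xi_i^\top=I_q$. The $\gamma_i$ therefore have mean $\bar\gamma$ and covariance $C_X$. Let $G_i$ be the Toeplitz matrix with last block row $\gamma_i$. Since $(H-X)V=E_s$, this ensemble has the gains $V$ and $K$.

*Step 4: matching the feedback.* Whatever the $h^{(i)}$, the matrix $\mathbf M=\mathbf P(0)$ has blocks $\pi_iV^\top\gamma_i^\top$. For any $(a',b')$, it maps the vector with blocks $a'+(\xi_i^\top\otimes I_p)b'$ to $V^\top\bar\gamma^\top a'+V^\top D^\top b'$. So $\mathbf M$ has full row rank. By (11) and Step 3, it has a kernel vector $x$ whose $q+1$ blocks are all nonzero.

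We can therefore choose symmetric $p\times p$ matrices $\Lambda_i$ such that $\Lambda=\mathrm{diag}(\Lambda_1,\dots,\Lambda_{q+1})$ has simple eigenvalues and no eigenvector orthogonal to $x$. Take $[h^{(i)}]_T=I+\tau\zeta^{T-1}\Lambda_i$. Then
$$\mathbf P(\zeta)=\mathbf P^0(\zeta)+\tau\zeta^{T-1}\mathbf M\Lambda,$$
where $\mathbf P^0$ is independent of $\tau$, has degree less than $T$, and satisfies $\mathbf P^0(0)=\mathbf M$.

We claim that, for large $\tau$, $\mathbf P(\zeta)$ has full row rank for all $\zeta\in\mathbb C$. Put $\omega=\tau\zeta^{T-1}$. There is a constant $c$ such that, for $\tau\ge1$ and all $\zeta$,
$$\|\mathbf P^0(\zeta)-\mathbf M\|\le c\,(|\zeta|+|\zeta|^{T-1})\le2c\,\tau^{-1/(T-1)}(1+|\omega|).$$
If the claim fails, there are $\tau\to\infty$, points $\zeta_\tau$ and complex unit row vectors $v_\tau$ with $v_\tau\mathbf P(\zeta_\tau)=0$. Divide by $1+|\omega|$ and pass to a subsequence. In the limit,
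$$v\mathbf M(\mu I+\mu'\Lambda)=0,\qquad \|v\|=1,\quad \mu\ge0,\quad \mu+|\mu'|=1.$$
Since $v\mathbf M\ne0$, we have $\mu'\neq0$, and $v\mathbf M$ is a left eigenvector of $\Lambda$. But $v\mathbf Mx=0$, which contradicts the choice of $\Lambda$. The claim follows, and Lemma 2(b) assigns $F$. $\square$

**Remark 4 (One model per move).** For a square plant, the count is $s+1$. Receding-horizon control thus needs two models, whatever the horizon, while the whole plan needs $n+1$. For $s=n$ the ensemble cost equals the FCE up to a term independent of $u_f$, so the minimizers also agree under input constraints.

## 6 Connection with the closed-form FCE, DeePC and $\gamma$-DDPC

The closed form implemented in [4] evaluates a model-dependent weight at the posterior mean [4, Remark 4]. Its law need not be of the form (4), and it may put a nonzero gain on $y_r(t)$. The same holds for quadratically regularized DeePC and $\gamma$-DDPC. Taking $d=0$, we obtain a local result that does not depend on how the law was designed.

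**Theorem 4.** *Let Assumption 1 hold, with $m=p$ and $d=0$. Consider a generic plant among those of order at most $\rho$ with $\phi_0=0$, and let $(k^\circ,F^\circ)$ be its MPC tracking law. Then every law*
$$u(t)=k^\top y_r-\sum_{l=1}^{\rho}F_lz(t-l)$$
*with $(k,F)$ close enough to $(k^\circ,F^\circ)$ is the MPC tracking law of a model of order at most $\rho+T-1$. This model can be chosen analytic in $(k,F)$, with the transfer function of the plant at $(k^\circ,F^\circ)$.*

**Proof.** See the Appendix. $\square$

Suppose a scheme of this form has gains that converge in probability to $(k^\circ,F^\circ)$. This includes the closed form of [4] when the posterior mean is consistent and the posterior covariance vanishes. With probability tending to one, the scheme is then *exactly* MPC for an estimated model. Each impulse response coefficient of that model converges to the true one at least as fast as the gains do.

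Far from the true law, unstructured predictors can produce gains outside $\mathcal K$, as Section 7 shows. By Theorem 1, such a gain minimizes the FCE for no prior. Since $\mathcal K$ is convex, projecting onto its closure never increases the Euclidean distance to the true preview gain, whatever the plant.

## 7 Numerical examples

Both examples use $m=p=1$, $d=1$, $T=3$ and unit weights. All values are exact.

**An uncertain integrator.** Let $y(t)=y(t-1)+b\,u(t-1)+e(t)$, with posterior $b\sim\mathcal N(1/2,\,3/4)$. Then
$$H=\begin{bmatrix}3&1\\1&2\end{bmatrix},\qquad w=\begin{bmatrix}0.4\\-0.2\end{bmatrix},$$
and the FCE tracking law is
$$u(t)=0.2\,y_r(t+1)+0.1\,y_r(t+2)-0.3\,y(t-1)-0.6\,u(t-1). \tag{12}$$
One solution of (9) is $o=\mathrm{col}(0.1,-0.2)$, which gives $\tilde g=2\zeta+5\zeta^2$. The model (10) is
$$y(t)=-2y(t-1)+3y(t-3)+2u(t-1)+9u(t-2)+6u(t-3)+e(t).$$
Plain MPC for this model is exactly (12). Its polynomial $A=(1-\zeta)(1+3\zeta+3\zeta^2)$ retains the integrator and adds two unstable poles.

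**A gain that no posterior explains.** For $n=2$, write $o=\mathrm{col}(c,o_1)$ and eliminate $o_1=-k_0k_1/c$ from (9). This gives
$$\mathcal K=\{(k_0,k_1):\ (c^2+k_0^2)(c^2+k_1^2)=c^3\ \text{ for some }c>0\}.$$
On the diagonal $k_0=k_1$, membership requires $k_0^2=c^{3/2}-c^2\le27/256$. The non-Toeplitz predictor
$$\hat G=\begin{bmatrix}1&0\\1&0\end{bmatrix}$$
gives $k_0=k_1=1/3$. Since $1/9>27/256$, this gain lies outside $\mathcal K$.

## 8 Concluding remarks and future directions

We have counted the models needed to reproduce the unconstrained FCE controller with constant stage weights. The tracking law needs $\lceil m/p\rceil$ for generic Gaussian posteriors. With a free input reference, $s$ moves need $1+\lceil ms/p\rceil$ for every posterior with a density. In these settings, the number of models depends on the plant dimensions and on what is asked of the controller, and not on the amount of uncertainty.

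We have not determined the count for several moves with zero input reference. Other open directions are terminal weights, the first move under active constraints, and the count when the models are required to be stable.

## Appendix

**Proof of Lemma 2.** (a) For one model, put $\eta_j=\sum_{l\ge1}\phi_{j+l}z(t-l)$ for $j\ge0$. By (1), the free response at time $t+j$ is the coefficient of $\zeta^j$ in $h\eta$. For a block column $x$, the quantity $x^\top Oz_t^-$ is therefore the coefficient of $\zeta^{T-1}$ in $x^\sharp h\eta$. Writing $[x^\sharp h]_T=\sum_a\Pi_a\zeta^a$, we get
$$x^\top Oz_t^-=\sum_{a=0}^{T-1}\Pi_a\eta_{T-1-a}=\sum_{l\ge1}\Big(\sum_{a=0}^{T-1}\Pi_a\phi_{T-1+l-a}\Big)z(t-l).$$
Take $x=G_iV$ and average over the ensemble.

(b) Given $G_i$ and $[h^{(i)}]_T$, the relations $A\equiv h^{-1}$ and $B\equiv Ag$ modulo $\zeta^T$ fix the coefficients of index less than $T$. The remaining coefficients affect neither $G_i$ nor $P_i$. Collect them in $\psi=\sum_{l\ge1}\boldsymbol\phi_{T-1+l}\zeta^l$. By (a),
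$$F=F^0+\mathbf P\psi,$$
where $F^0$ is a polynomial with $F^0(0)=0$ that does not depend on $\psi$. By the Smith form, a real polynomial matrix with full row rank on all of $\mathbb C$ has a real polynomial right inverse $\mathbf P^{\rm R}$. Choose $\psi=\mathbf P^{\rm R}(F-F^0)$.

(c) The series $\boldsymbol\phi$ converges in the unit disk, where $\mathbf P\boldsymbol\phi$ has rank at most $\nu p$. By (a), this product is a polynomial of degree at most $T-1+\rho$, whose coefficient of that degree is $F_\rho$. Its minors of size $\nu p+1$ vanish in the disk, hence identically. Dividing the product by $\zeta^{T-1+\rho}$ and letting $\zeta\to\infty$ shows that those of $F_\rho$ vanish too. $\square$

**Proof of Proposition 2.** Gaussian moments are polynomials in $(\bar\theta,\Gamma)$. Hence $M$ and $F_\rho$ are rational in $(\bar\theta,\Gamma)$, with a denominator $\det H$ that is at least one for $\Gamma\succeq0$. It suffices to verify each rank condition at one point with $\Gamma\succeq0$. In both cases we fix $A=(1-\zeta)I$, so that $h_j=I$ for all $j$.

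For $M$, take $\Gamma=0$ and $B=\varepsilon J\zeta^d$, with $J$ of full rank. Then $g_j=\varepsilon J$ for $j\ge d$, and $k_{n-1}=\varepsilon J+O(\varepsilon^3)$.

For $F_\rho$, take $B=\varepsilon\,\Xi\,(\zeta+\dots+\zeta^\rho)$, where $\Xi$ has independent $\mathcal N(0,\Sigma_e)$ columns. This covariance has the required Kronecker form. Now $g_j=\varepsilon\min(j,\rho)\,\Xi$, and $u(t-\rho)$ enters every predicted output with coefficient $\varepsilon\Xi$. Since $H=I+O(\varepsilon^2)$,
$$F_\rho^u=\varepsilon^2\operatorname{Tr}(\Sigma_e)\sum_{j=1}^{T-1}\min(j,\rho)\,I_m+O(\varepsilon^4).$$

Both matrices have full rank for small $\varepsilon>0$. The last assertion follows from Lemma 1 and Theorem 2. $\square$

**Proof of Theorem 4.** Let $\Psi$ map $(g_0,\dots,g_{T-1})$ to $k=G(I+G^\top G)^{-1}E_1$. This map is rational, and its derivative at $0$ is the identity. On the given family of plants, $\det\Psi'$ and $\det k_{T-1}$ are rational functions of the coefficients. Both are nonzero at $A=(1-\zeta)I$, $B=\varepsilon\zeta I$ for small $\varepsilon>0$. They are therefore nonzero at a generic plant.

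At such a plant, $\Psi$ has an analytic local inverse. Insert $\tilde g=\Psi^{-1}(k)$ in (10). The proof of Theorem 2(i) uses only that $\tilde G$ has preview gain $k$ and that $M$ has full row rank. The resulting model thus has tracking law $(k,F)$, and it is analytic in $(k,F)$.

To identify its transfer function, consider any model with tracking law $(k,F)$, and let $P=[k^\sharp h]_T$. Modulo $\zeta^T$ we have $PA\equiv k^\sharp$ and $PB\equiv k^\sharp g$. Lemma 2(a) supplies the higher coefficients, so
$$PA=k^\sharp-\zeta^{T-1}F^y,\qquad PB=[k^\sharp g]_T+\zeta^{T-1}F^u.$$
When $P(0)=M$ is invertible, it follows that
$$g=(k^\sharp-\zeta^{T-1}F^y)^{-1}\big([k^\sharp g]_T+\zeta^{T-1}F^u\big).$$
Thus $k$, $F$ and $[g]_T$ determine $g$. At $(k^\circ,F^\circ)$, the plant and the constructed model share all three. $\square$
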